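# Row-Sparse PCA with Fixed k/r Has Approximation Threshold k/r, Unless NP Has Quasi-Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-sparse principal component analysis (PCA) asks for $r$ orthonormal directions, supported on a common set of $k$ out of $d$ variables, that explain the most variance. The sum of the $k$ largest variances is an upper (dual) bound within a factor $k/r$ of the optimum. Suppose that $r$ is part of the input and that NP does not have quasi-polynomial algorithms. We show that this factor is then optimal for every fixed value of $k/r>1$: no polynomial-time algorithm can tell correlation matrices with optimum $k$ from those with optimum $(1+o(1))r$. The gap persists for $k/r$ as large as $2^{(\log d)^{1-\varepsilon}}$, for every fixed $\varepsilon>0$. Hence the problem is hard to approximate within that factor, even if the support may be enlarged by the same factor. The reduction is deterministic and does not use the PCP theorem. Its main tool is a description of the large Fourier coefficients of functions of Plücker vectors.

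## 1. Introduction

Given the covariance matrix $\boldsymbol A\succeq \boldsymbol 0$ of $d$ variables, PCA finds the $r$ orthonormal directions that explain the most variance. These directions are usually dense, which makes them hard to interpret. *Row-sparse PCA* (Vu & Lei, 2013) requires all of them to use the same $k$ variables, where $r\le k\le d$:

$$
\mathrm{opt}_{k,r}(\boldsymbol A):=\max\left\{\mathrm{Tr}(\boldsymbol V^\top\boldsymbol A\boldsymbol V):\ \boldsymbol V^\top\boldsymbol V=\boldsymbol I_r,\ \|\boldsymbol V\|_0\le k\right\}. \tag{SPCA}
$$

Here $\|\boldsymbol V\|_0$ counts the non-zero rows of $\boldsymbol V\in\mathbb R^{d\times r}$. Define the *value* of a support $S$ as the sum of the $r$ largest eigenvalues of $\boldsymbol A_{S,S}$. Then SPCA asks for a support of size $k$ with the largest value.

### 1.1. "How much can be certified efficiently?"

Wang & Dey (2020) ask how to certify the quality of a solution of SPCA in the *model-free* case, where nothing is assumed about the origin of $\boldsymbol A$. This requires an upper bound on the optimum that is both accurate and efficiently computable.

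**Definition 1.1.** A *$\rho$-dual bound* is an algorithm that returns a number between $\mathrm{opt}_{k,r}(\boldsymbol A)$ and $\rho\cdot\mathrm{opt}_{k,r}(\boldsymbol A)$. A *$\rho$-primal algorithm* returns a support of size $k$ with value at least $\mathrm{opt}_{k,r}(\boldsymbol A)/\rho$.

Let $\mathrm{diag}_j(\boldsymbol A)$ be the sum of the $j$ largest diagonal entries. Wang and Dey use $\mathrm{diag}_k(\boldsymbol A)$ as their simplest benchmark, "Baseline-1". Its guarantee is elementary.

**Proposition 1.1.** $\mathrm{opt}_{k,r}(\boldsymbol A)\le \mathrm{diag}_k(\boldsymbol A)\le \frac kr\,\mathrm{diag}_r(\boldsymbol A)\le\frac kr\,\mathrm{opt}_{k,r}(\boldsymbol A)$.

Indeed, the value of $S$ is at most $\mathrm{Tr}(\boldsymbol A_{S,S})$, and any $r$ coordinate vectors form a feasible solution. So sorting the diagonal gives both a $(k/r)$-dual bound and a $(k/r)$-primal algorithm.

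**Remark:** For a *correlation matrix*, whose diagonal entries all equal 1, these bounds say only that $r\le\mathrm{opt}_{k,r}(\boldsymbol A)\le k$. They use none of the correlations, so one would expect an efficient relaxation to have a better guarantee.

**Our Contributions:** Assume that NP does not have quasi-polynomial algorithms, and let $r$ be part of the input. We prove the following.

1. For every fixed value of $k/r$, the best constant ratio achievable in polynomial time is exactly $k/r$. This holds for both dual bounds and primal algorithms.
2. When $k/r$ may grow, no polynomial-time method achieves the ratio $2^{(\log d)^{1-\varepsilon}}$, for any fixed $\varepsilon>0$.
3. Both statements hold for primal algorithms that may use $2^{(\log d)^{1-\varepsilon}}k$ variables.

All three follow from one gap. It is hard to tell whether some $k$ variables are *exactly* explained by $r$ factors, or whether *every* set of that size, and even of a much larger size, is almost uncorrelated in nuclear norm.

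### 1.2. Literature Review

The related work falls into three categories.

The first category gives guarantees for SPCA. Wang & Dey (2020) construct a convex integer program whose value is at most $(1+\sqrt r)^2$ times the optimum, plus an additive term. Dey, Molinaro & Wang (2023) improve the factor to $O(\log r)$. The additive terms can be made negligible by using more integer variables. Our results show that, under the assumption above, no polynomial-time bound has a purely multiplicative $O(\log r)$ guarantee. Li & Xie (2021) give a polynomial-time algorithm with ratio $\sqrt{rk}$. They also show that greedy selection and local search have ratio $k/r$.

The second category concerns hardness. For $r=1$, Magdon-Ismail (2017) proves that exact solution is NP-hard. Chan, Papailiopoulos & Rubinstein (2016) prove NP-hardness for some constant ratio close to 1, and hardness for every constant ratio under the Small-Set Expansion Hypothesis. Berthet & Rigollet (2013) give average-case lower bounds from planted clique. For nearby problems, Hardt & Moitra (2013) reduce small-set expansion to robust subspace recovery, and Bhattiprolu (2026) proves almost-polynomial hardness of subspace distortion under randomized quasi-polynomial reductions. None of these results determines the threshold for SPCA.

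The third category concerns quasi-random PCPs, introduced by Khot (2006). Our reduction follows his plan: start from a homogeneous algebraic problem, let a solution define a zero set, and analyze arbitrary sets by Fourier expansion. Hair & Sahai (2026) give a deterministic version of size $\exp(2^{\tilde O(\sqrt{\log n})})$. Their soundness statement bounds the number of hyperedges *contained* in a small vertex set. We need quasi-polynomial size, and we must bound the number of hyperedges with even a *tiny fraction* of their vertices in the set.

Several ingredients are borrowed. Expansion of the Grassmann graph is classical, and Fourier analysis of basis-invariant functions appears in Khot, Minzer & Safra (2018). Lifting local information one dimension at a time follows Raz & Safra (1997), and one step uses dependent random choice (Fox & Sudakov, 2011). Expressing quadratic equations as a rank-one condition, and checking linear equations through a coefficient of a polynomial product, are standard devices. Turning non-expansion into linear dependence through incidence vectors is the idea of Hardt and Moitra.

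### 1.3. Organization

Section 2.1 states the main theorem and its consequences. Sections 2.2 and 2.3 give two algebraic tools. Section 2.4 uses them to build a hard system of tuples, and Section 2.5 converts that system into a correlation matrix. Section 3 concludes. The proofs are in the Appendix.

### 1.4. Notations

Bold letters denote real matrices and vectors. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_*$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms. Logarithms have base 2. Let $\mathrm{QP}=\mathrm{DTIME}(2^{(\log n)^{O(1)}})$ and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Algorithms are deterministic.

We reduce from QUAD, the NP-complete problem of deciding whether a system of quadratic equations over $\mathbb F_2$ has a solution (Arora & Barak, 2009). An instance of *size* $n$ has at most $n$ equations in $n-1$ variables. By padding, $n$ is a power of two and exceeds a sufficiently large absolute constant.

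Throughout, $\mathbb F$ is a field of characteristic 2 with $q$ elements, and $\chi(x)=(-1)^{\mathrm{tr}_{\mathbb F/\mathbb F_2}(x)}$. Random choices are uniform and independent unless stated otherwise. We often use the Schwartz–Zippel lemma: a non-zero polynomial of total degree $e$, with variables drawn from a set of size $Q$, vanishes with probability at most $e/Q$.

A *$j$-form* is a function $f:\mathbb F^{m\times j}\to\mathbb F$ that is linear in each column and vanishes whenever two columns coincide. Thus $f(Yg)=\det(g)f(Y)$. Equivalently, $f$ is a linear function of the *Plücker vector* $p(Y)$, which lists the $j\times j$ minors of $Y$. We write $(U,Y)$ for concatenation of columns.

## 2. Main Theoretical Results

### 2.1. Limits on Dual and Primal Bounds

**Theorem 1.** There is an algorithm that takes a QUAD instance of size $n$, a power of two $H\ge n$, and a ratio $\kappa=\kappa_1/\kappa_2$ of integers $1\le\kappa_2\le\kappa_1\le H$. In time $H^{O(\log^9 n)}$ it outputs a rational $d\times d$ correlation matrix $\boldsymbol A$ and integers $H\le r\le k\le d$ with $k=\kappa r$, such that:

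* **(Yes)** If the instance is solvable, some $k\times k$ principal submatrix of $\boldsymbol A$ has rank at most $r$. Hence $\mathrm{opt}_{k,r}(\boldsymbol A)=k$.
* **(No)** Otherwise, $\|\boldsymbol A_{S,S}-\boldsymbol I\|_*\le r/H$ whenever $|S|\le Hk$. Hence $\mathrm{opt}_{k',r'}(\boldsymbol A)\le r'+r/H$ for all $r'\le k'\le\min\{Hk,d\}$.

**Corollary 2.1.** Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Fix $\varepsilon\in(0,1)$ and a rational $\kappa>1$, and let $\Lambda(d)=2^{(\log d)^{1-\varepsilon}}$. Consider two classes of SPCA instances on correlation matrices: those with $k/r=\kappa$, and those with $k/r\ge2\Lambda(d)$. The following hold for algorithms that run in quasi-polynomial time.

1. On neither class can an algorithm distinguish, for all large $d$, between $\mathrm{opt}_{k,r}(\boldsymbol A)=k$ and $\mathrm{opt}_{k,r}(\boldsymbol A)\le(1+1/\Lambda(d))\,r$.
2. There is no $\rho$-dual bound and no $\rho$-primal algorithm with a constant $\rho<\kappa$ on the first class, or with $\rho=\Lambda(d)$ on the second.
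3. Item 2 remains true for primal algorithms that may return supports of size up to $\Lambda(d)k$.

If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the same statements hold with $\Lambda(d)=d^{1/(\log\log d)^{10}}$.

**Remark:** *By item 1, every efficiently computable upper bound is at least $k$, the value of Baseline-1, on infinitely many instances of each class whose optimum is $(1+o(1))r$. On these instances every support of size $k$ is nearly optimal, but the bound certifies nothing beyond Proposition 1.1.*

### 2.2. Vanishing Tests for Alternating Forms

We first encode a solution of QUAD as a form. Set

$$
\sigma=\log n,\qquad \nu=3\sigma+1,\qquad s=2\nu+1,\qquad m=4\nu+3,\qquad J=3\nu+5. \tag{1}
$$

A *test* is a tuple $(Y_1,\dots,Y_J)$ of matrices in $\mathbb F^{m\times s}$. An $s$-form $f$ *passes* the test if $f(Y_j)=0$ for all $j$.

**Proposition 2.1.** Let $\mathbb F_0\subseteq\mathbb F$ be a subfield of size $Q\ge n$, and let $q\ge6n^3Q^2$. Given a QUAD instance of size $n$, one can efficiently generate a random test from at most $Jms$ random elements of $\mathbb F$ and $\mathbb F_0$, such that:

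* If the instance is solvable, some non-zero $s$-form passes with probability at least $1/(2Q)$.
* Otherwise, every non-zero $s$-form passes with probability at most $s^2/Q^2$.

### 2.3. Fourier Structure of Invariant Functions

Call $G:\mathbb F^{m\times l}\to[-1,1]$ *invariant* if $G(Yg)=G(Y)$ for all $g\in SL_l(\mathbb F)$. Every function of the Plücker vector has this symmetry. For $U\in\mathbb F^{m\times(l-j)}$ and a $j$-form $\omega$, define

$$
\widehat G_U(\omega)=\mathbb E_{Y\in\mathbb F^{m\times j}}\big[G(U,Y)\,\chi(\omega(Y))\big].
$$

We omit $U$ when $j=l$. For $j=1$ these are the usual Fourier coefficients of $y\mapsto G(U,y)$. The next theorem says that one short list of global forms explains the large coefficients for almost all $U$.

**Theorem 2.** Let $s\ge2$ and $m\ge\max\{s,4\}$ be any integers, let $0<\tau\le1/(8s)$, and let $q\ge\tau^{-6m}$. For every invariant $G:\mathbb F^{m\times s}\to[-1,1]$ there is a set $\mathcal L$ of at most $\tau^{-3}$ $s$-forms with the following property. For all but an $s\tau$ fraction of $U\in\mathbb F^{m\times(s-1)}$, every 1-form $b$ with $|\widehat G_U(b)|\ge\tau$ equals $f(U,\cdot)$ for some $f\in\mathcal L$.

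### 2.4. A Hard System of Tuples

**Theorem 3.** There is an algorithm that takes a QUAD instance of size $n$, a power of two $\Gamma\ge n$, and a positive integer $h\le\Gamma$. In time $\Gamma^{O(\log^9n)}$ it outputs a set $\mathcal P$, a list $\mathcal E$ of $h$-tuples over $\mathcal P$, and positive integers $r_0\le|\mathcal P|$, $k_0\le|\mathcal E|$ and $w=O(\log^2n)$, such that:

* **(Yes)** If the instance is solvable, some $T\subseteq\mathcal P$ with $|T|\le r_0$ contains all entries of at least $k_0$ tuples.
* **(No)** Otherwise, for every $T\subseteq\mathcal P$ with $|T|\le\Gamma r_0$, at most $k_0/\Gamma$ tuples have $w$ or more entries in $T$.

Tuples and entries are counted with multiplicity.

**Parameters:** With $s,m,J$ as in (1), set

$$
D=(s-1)J,\qquad w=2D+3,\qquad Q=\Gamma^{3w},\qquad \tau=Q^{-2w},\qquad q=\tau^{-6w}.
$$

Take fields $\mathbb F_0\subset\mathbb K\subset\mathbb F$ of sizes $Q$, $Q^2$ and $q$. These parameters satisfy the hypotheses of Proposition 2.1 and Theorem 2. Fix $I\subseteq\mathbb K$ with $|I|=h$, and let $\mathcal P=\{p(Y):Y\in\mathbb F^{m\times s}\}$.

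**Random Curve:** Make the following choices.

1. Draw a test $(Y_1,\dots,Y_J)$ as in Proposition 2.1. Write $Y_j=(W_j,y_j)$, where $y_j$ is the last column.
2. Draw distinct $\gamma_1,\dots,\gamma_J\in\mathbb F\setminus\mathbb K$, and draw $W\in\mathbb F^{m\times(s-1)}$.
3. Draw $\alpha_1,\dots,\alpha_J\in\mathbb F$ and an $\mathbb F^m$-valued polynomial $a(t)$ of degree at most $D+1$.

Let $Z(t)=\prod_j(t-\gamma_j)$. Let $L(t)$ be the matrix polynomial of degree less than $J$ with $L(\gamma_j)=W_j$ for all $j$. Define

$$
U(t)=L(t)+Z(t)W,\qquad y(t)=a(t)+\sum_{j=1}^J\frac{\alpha_jy_j}{t-\gamma_j}. \tag{2}
$$

For each outcome of these choices, $\mathcal E$ contains the tuple $\big(p(U(t),y(t))\big)_{t\in I}$.

**Intuition:** If $f$ passes the test, the poles of $f(U(t),y(t))$ cancel. Then $w-1$ linear conditions over $\mathbb K$ suffice to put the whole tuple in the zero set of $\mathrm{tr}_{\mathbb F/\mathbb K}f$. In the No case, the danger is a set $T$ that fills a small part of the construction, for example all pairs $(U,y)$ for a few chosen $U$. A Plücker vector, however, does not reveal which hyperplane of the column space was spanned by $U$. So every $T$ has almost the same density for almost all $U$, and Theorem 2 traces any remaining correlation to a global form.

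### 2.5. From Tuples to Correlation Matrices

To obtain the instance of Theorem 1, apply Theorem 3 with $h=H^5$ and $\Gamma=H^{21}$. Set

$$
B=\kappa_2k_0,\qquad C=\kappa_1hr_0,\qquad r=hr_0B,\qquad k=Ck_0,\qquad d=C|\mathcal E|.
$$

Create $C$ variables for each tuple, and let $(p_i(t))_{t\in I}$ be the tuple of variable $i\in[d]$. Choose sign vectors $\boldsymbol u_1,\dots,\boldsymbol u_d\in\{\pm1\}^B$ with

$$
\langle\boldsymbol u_i,\boldsymbol u_j\rangle^2\le HB\qquad\text{for all } i\ne j. \tag{3}
$$

Let $\boldsymbol e_{t,p}$ be the standard basis of $\mathbb R^{I\times\mathcal P}$. Then $\boldsymbol A$ is the Gram matrix of the unit vectors

$$
\boldsymbol z_i=\frac1{\sqrt{hB}}\sum_{t\in I}\boldsymbol e_{t,p_i(t)}\otimes\boldsymbol u_i. \tag{4}
$$

## 3. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, sorting the diagonal gives the best efficient worst-case guarantee for SPCA at every fixed value of $k/r$. A better model-free guarantee must therefore restrict the instances or use more than quasi-polynomial time.

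Two limitations remain. Our assumption is stronger than $\mathrm P\ne\mathrm{NP}$. Also, $r$ grows in our instances, so the results say nothing about fixed $r$. Some such restriction is necessary, since the ratio $\sqrt{rk}$ of Li and Xie beats $k/r$ when $k>r^3$.

## Appendix

### A. Proof of Proposition 2.1

**A rank-one problem.** Let the variables be $\zeta_1,\dots,\zeta_{n-1}$, and homogenize the equations using $\zeta_0$. Let $\mathcal M$ be the space of symmetric $n\times n$ matrices over $\mathbb F$ that satisfy $M_{ii}=M_{0i}$ for all $i$, and satisfy the homogenized equations with $\zeta_i\zeta_j$ replaced by $M_{ij}$.

A solution, extended by $\zeta_0=1$, gives $\zeta\zeta^\top\in\mathcal M$. Conversely, a rank-one member of $\mathcal M$ is a multiple of some $\zeta\zeta^\top$ with $\zeta\neq0$ and $\zeta_i^2=\zeta_0\zeta_i$ for all $i$. Then $\zeta_0\ne0$, and $\zeta/\zeta_0$ is a solution over $\mathbb F_2$. So if the instance is unsolvable, every non-zero member of $\mathcal M$ has rank at least 2.

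For $x\in\mathbb F^\sigma$, let $v(x)\in\mathbb F^n$ list the multilinear monomials in $x$. Associate with $M$ the polynomial

$$
P_M(x,x',\theta,z)=\big(v(x)+\theta v(x')\big)^\top Mv(z).
$$

It is multilinear in $\nu$ variables. Let $N=2^\nu=2n^3$. For a multilinear $P$ in $\nu$ variables, let $P_i$ be the coefficient of the monomial whose exponents are the binary digits of $i$. Gaussian elimination over $\mathbb F_2$ gives coefficients $c_{ji}\in\mathbb F_2$ such that

$$
P\in\{P_M:M\in\mathcal M\}\iff\sum_{i<N}c_{ji}P_i=0\ \text{ for all } 0\le j<N. \tag{5}
$$

**Clean forms.** Name the basis vectors of $\mathbb F^m$ as $e_i,e_i'$ for $i\in[2\nu]$, and $o_0,o_1,o_2$. Declare the following $3\nu+3$ pairs *forbidden*: all $\{e_i,e_i'\}$, the three pairs among $o_0,o_1,o_2$, and all $\{o_0,e_i'\}$ with $i>\nu$.

An $s$-form is freely specified by its values on the $s$-subsets of the basis. Call it *clean* if it vanishes on every subset containing a forbidden pair. Each remaining subset contains exactly one of $e_i,e_i'$ for each $i$, and exactly one of $o_0,o_1,o_2$. Put

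$$
Y(X,\beta)=\big(e_1+X_1e_1',\ \dots,\ e_{2\nu}+X_{2\nu}e_{2\nu}',\ \beta_0o_0+\beta_1o_1+\beta_2o_2\big).
$$

The identity

$$
f(Y(X,\beta))=\beta_0P(X_1,\dots,X_\nu)+\beta_1R_1(X)+\beta_2R_2(X)
$$

then defines a linear bijection between clean forms $f$ and triples $(P,R_1,R_2)$ of multilinear polynomials.

**The test.** Let $c(\xi,\eta)=\sum_{i,j<N}c_{ji}\eta^j\xi^{N-i}$. The test consists of the following $J$ matrices.

* (a) For each forbidden pair, the matrix consisting of that pair and $s-2$ random columns.
* (b) For random $\xi,\eta\in\mathbb F$, the matrix $Y(X,\beta)$ with
$$X=(\xi,\xi^2,\xi^4,\dots,\xi^{N/2},\eta,\eta^2,\eta^4,\dots,\eta^{N/2}),\qquad\beta=(c(\xi,\eta),1,\xi^{N+1}).$$
* (c) For random $x,x'\in\mathbb F_0^\sigma$, $\theta\in\mathbb F_0$ and $z\in\mathbb F^\sigma$, the matrix $Y(X,\beta)$ with $X=(x,x',\theta,z,0,\dots,0)$ and $\beta=(1,0,0)$.

On (b), a clean form takes the value

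$$
\Phi(\xi,\eta)=c(\xi,\eta)\sum_iP_i\xi^i+\tilde R_1(\xi,\eta)+\xi^{N+1}\tilde R_2(\xi,\eta).
$$

Here the substitution $R\mapsto\tilde R$ is a bijection onto the polynomials of degree less than $N$ in each of $\xi$ and $\eta$. The total degree of $\Phi$ is at most $3N$.

The coefficient of $\xi^N\eta^j$ in $\Phi$ is $\sum_ic_{ji}P_i$. All other coefficients are cancelled by exactly one choice of $(R_1,R_2)$. By (5), $P$ extends to a triple with $\Phi\equiv0$ if and only if $P=P_M$ for some $M\in\mathcal M$, and the extension is unique. In particular, $\Phi\equiv0$ and $P=0$ imply $f=0$.

**Solvable case.** Take the clean form with $P=P_{\zeta\zeta^\top}$ and $\Phi\equiv0$. It is non-zero and always vanishes on (a) and (b). The polynomial $\psi(x)=\zeta^\top v(x)$ is non-zero and has coefficients in $\mathbb F_2$. So $\psi(x')\ne0$ with probability at least $1-\sigma/Q\ge1/2$. Given this, $\theta=\psi(x)/\psi(x')$ with probability $1/Q$, and then the form vanishes on (c).

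**Unsolvable case.** Let $f\ne0$. If $f$ is not clean, it vanishes on (a) with probability at most $s/q$. If $f$ is clean and $\Phi\not\equiv0$, it vanishes on (b) with probability at most $3N/q$. Both bounds are at most $s^2/Q^2$.

Otherwise $P=P_M$, where $M$ has rank at least 2. If $(v(x)+\theta v(x'))^\top M\neq0$, then $f$ vanishes on (c) with probability at most $\sigma/q$ over $z$. It remains to bound the probability that this row vector is zero.

Two independent columns of $M$ give linearly independent multilinear polynomials $\psi_1,\psi_2$. The row vector is zero only if $\psi_i(x)=\theta\psi_i(x')$ for $i=1,2$. There are two ways this can happen.

* If $\psi_1(x')=0$, then also $\psi_1(x)=0$. This has probability at most $\sigma^2/Q^2$.
* If $\psi_1(x')\ne0$, then $\theta$ is determined by $x,x'$, and the non-zero polynomial $\psi_1(x)\psi_2(x')-\psi_2(x)\psi_1(x')$ vanishes. This has probability at most $2\sigma/Q^2$.

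The total is at most $(\sigma^2+3\sigma)/Q^2\le s^2/Q^2$. ∎

### B. Proof of Theorem 2

**Lemma B.1.** Let $G:\mathbb F^{m\times l}\to[-1,1]$ be invariant and let $1\le i<l$. The conditional expectation of $G$ given the first $i$ columns has variance at most $1/q$.

*Proof.* For $M\in\mathbb F^{m\times l}$, let $\tilde G(M)=\mathbb E_Y[G(Y)\chi(\sum_{a,b}M_{ab}Y_{ab})]$. Invariance gives $\tilde G(Mg)=\tilde G(M)$ for $g\in SL_l(\mathbb F)$. Let $e_l$ be the last standard basis vector of $\mathbb F^l$. By Parseval's identity, the variance is at most

$$
\sum_{M\ne0}\tilde G(M)^2\,\mathbf 1[Me_l=0]=\sum_{M\ne0}\tilde G(M)^2\Pr_{g\in SL_l}[Mge_l=0].
$$

Since $l\ge2$, the vector $ge_l$ is uniform among non-zero vectors. So each probability is at most $1/q$, and $\sum_M\tilde G(M)^2\le1$. ∎

**Lemma B.2.** Take the parameters of Theorem 2, and let $G:\mathbb F^{m\times(j+1)}\to[-1,1]$ be invariant, where $1\le j<s$. All but a $\tau$ fraction of $x\in\mathbb F^m$ have the following property. For every $j$-form $\omega$ with $|\widehat G_x(\omega)|\ge\tau/2$, there is a $(j+1)$-form $\Omega$ with

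$$
\omega=\Omega(x,\cdot)\qquad\text{and}\qquad|\widehat G(\Omega)-\widehat G_x(\omega)|\le\frac\tau{2s}.
$$

*Proof.* Suppose the property fails on a set $X$ of density greater than $\tau$. For each $x\in X$, fix a form $\omega_x$ for which it fails, and let $\mathrm{sg}(x)$ be the sign of $\widehat G_x(\omega_x)$. Outside $X$, put $\mathrm{sg}(x)=0$ and $\omega_x=0$. Write the arguments of $G$ as $(x,v,Y)$, where $Y$ has $j-1$ columns.

*Step 1: $\omega_x(x,\cdot)=0$.* The substitution $v\mapsto v+\alpha x$ preserves $G$. Averaging over $\alpha\in\mathbb F$ gives

$$
|\widehat G_x(\omega_x)|\le\Pr_Y[\omega_x(x,Y)=0].
$$

If $\omega_x(x,\cdot)\ne0$, the right side is at most $s/q<\tau/2$, which is impossible for $x\in X$.

*Step 2: many pairs are compatible.* Call $(x,x')$ *compatible* if $x,x'\in X$ and $\omega_x(x',\cdot)=\omega_{x'}(x,\cdot)$. Let $\rho$ be the probability that a random pair of vectors is compatible.

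Substitute $x=y+\alpha v$ and use $G(y+\alpha v,v,Y)=G(y,v,Y)$. This gives

$$
\frac{\tau^2}2\le\mathbb E_x\big[\mathrm{sg}(x)\widehat G_x(\omega_x)\big]=\mathbb E_{y,v,Y}\Big[G(y,v,Y)\ \mathbb E_\alpha\big[\mathrm{sg}(y+\alpha v)\,\chi(\omega_{y+\alpha v}(v,Y))\big]\Big].
$$

By Cauchy–Schwarz, with $x=y+\alpha v$ and $x'=y+\alpha'v$,

$$
\frac{\tau^4}4\le\mathbb E\Big[\mathrm{sg}(x)\,\mathrm{sg}(x')\,\chi\big(\omega_x(v,Y)+\omega_{x'}(v,Y)\big)\Big].
$$

The event $\alpha=\alpha'$ contributes at most $1/q$. Condition on $\alpha\ne\alpha'$, and put $\beta=1/(\alpha+\alpha')$. Then $x,x',\beta$ are independent, $x$ and $x'$ are uniform, $\beta$ is uniform on $\mathbb F\setminus\{0\}$, and $v=\beta(x+x')$. By Step 1, the argument of $\chi$ is $\beta c$, where

$$
c=\omega_x(x',Y)+\omega_{x'}(x,Y).
$$

If $c\ne0$, then $|\mathbb E_\beta\chi(\beta c)|=1/(q-1)\le2/q$. For an incompatible pair in $X$, we have $c=0$ with probability at most $(j-1)/q$ over $Y$. Hence $\tau^4/4\le\rho+(s+1)/q$, which gives $\rho\ge\tau^5$.

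*Step 3: a global form.* Draw $z_1,\dots,z_m\in\mathbb F^m$, and let $X'$ be the set of vectors compatible with all of them. By Jensen's inequality, $X'$ has expected density at least $\rho^m$. The $z_i$ fail to form a basis with probability at most $2/q$. So we can fix a basis for which $X'$ has density at least $\tau^{5m}-2/q\ge\tau^{5m}/2$.

Define a multilinear map by $\Omega(x,z_i,Y)=\omega_{z_i}(x,Y)$, extended linearly in the second argument. For $x\in X'$, compatibility gives $\Omega(x,z_i,Y)=\omega_x(z_i,Y)$ for all $i$. Hence $\Omega(x,\cdot)=\omega_x$.

To see that $\Omega$ is a form, identify any two of its arguments. The resulting polynomial has degree at most $s$. It vanishes whenever the first argument lies in $X'$, by Step 1 and because each $\omega_x$ is a form. Since $\tau^{5m}/2>s/q$, it is the zero polynomial.

*Step 4: contradiction.* The function $G\cdot\chi(\Omega)$ is invariant and has mean $\widehat G(\Omega)$. Its conditional expectation given a first column $x\in X'$ is $\widehat G_x(\omega_x)$. By the choice of $\omega_x$, these two numbers differ by more than $\tau/(2s)$. So the conditional expectation has variance at least

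$$
\frac{\tau^{5m}}2\cdot\frac{\tau^2}{4s^2}\ge8\tau^{5m+4}>\frac1q.
$$

This contradicts Lemma B.1. ∎

**Proof of the theorem.** Let $\mathcal L$ be the set of $s$-forms with $|\widehat G(f)|\ge\tau/2$. For distinct forms $f,f'$,

$$
0\le\mathbb E_Y\,\chi\big((f-f')(Y)\big)=\Pr_U[(f-f')(U,\cdot)=0]\le s/q. \tag{6}
$$

With suitable signs, Cauchy–Schwarz gives

$$
\frac{\tau|\mathcal L|}2\le\mathbb E\Big[G\sum_{f\in\mathcal L}\pm\chi(f)\Big]\le\sqrt{|\mathcal L|+|\mathcal L|^2s/q}.
$$

Since $s/q\le\tau^2/8$, it follows that $|\mathcal L|\le8/\tau^2\le\tau^{-3}$.

Let $U=(u_1,\dots,u_{s-1})$ be random. For $j=1,\dots,s-1$, apply Lemma B.2 to the invariant function $G(u_1,\dots,u_{s-j-1},\cdot)$ at $x=u_{s-j}$. With probability at least $1-s\tau$, its conclusion holds for all $j$.

In that case, start from any $b$ with $|\widehat G_U(b)|\ge\tau$ and extend it $s-1$ times. Each extension changes the coefficient by at most $\tau/(2s)$, so its absolute value stays at least $\tau/2$. We end with $f\in\mathcal L$ and $f(U,\cdot)=b$. ∎

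### C. Proof of Theorem 3

The curve (2) uses $O(mw)$ random field elements, and $\log q=36w^3\log\Gamma$. So the fields, $\mathcal P$ and $\mathcal E$ can be constructed by enumeration in time $q^{O(mw)}=\Gamma^{O(\log^9n)}$.

For a random $Y\in\mathbb F^{m\times s}$, every non-zero element of $\mathcal P$ equals $p(Y)$ with the same probability $\pi=|SL_s(\mathbb F)|/q^{ms}\le1/q$. The zero vector has probability at most $2/q$. Set

$$
r_0=\Big\lceil\frac2{Q^2\pi}\Big\rceil+1,\qquad k_0=\Big\lceil\tfrac12Q^{1-2w}|\mathcal E|\Big\rceil.
$$

Then $r_0\pi\le3/Q^2$, and in particular $r_0\le|\mathcal P|$.

**Yes case.** Take the form $f$ from Proposition 2.1, and let

$$
T=\{p(Y):\mathrm{tr}_{\mathbb F/\mathbb K}f(Y)=0\}.
$$

The value $f(U,y)$ is uniform over the choice of $y$ unless $f(U,\cdot)=0$. So $p(Y)\in T$ with probability at most $Q^{-2}+s/q\le2/Q^2$, and $|T|\le r_0$.

Fix choices 1 and 2 so that $f$ passes the test. The polynomial $f(U(t),y_j)$ has degree at most $D$ and vanishes at $\gamma_j$. Hence $f(U(t),y(t))$ is a polynomial of degree at most $2D+1=w-2$. Its $w-1$ coefficients are linear in $(a,\alpha)$.

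Taking their traces gives a $\mathbb K$-linear map from $(a,\alpha)$ to $\mathbb K^{w-1}$. This map vanishes with probability at least $Q^{-2(w-1)}$. When it does, $\mathrm{tr}_{\mathbb F/\mathbb K}f(U(t),y(t))=0$ for every $t\in\mathbb K$. So the fraction of tuples contained in $T$ is at least $\frac1{2Q}Q^{-2(w-1)}$, which gives at least $k_0$ tuples.

**No case.** Fix distinct $t_1,\dots,t_w\in I$, and write $U_i=U(t_i)$. Since $Z(t_i)\ne0$, each $U_i$ is uniform and independent of the test.

Say that $s$-forms $\phi_1,\dots,\phi_w$ *fit the curve* if there is a polynomial $g$ of degree at most $D$, with 1-forms as coefficients, such that $g(t_i)=\phi_i(U_i,\cdot)$ for all $i$.

**Lemma C.1.** Fixed forms $\phi_1,\dots,\phi_w$ that are not all equal fit the curve with probability at most $(s+2J^2)/q$.

*Proof.* Call $Z$ *special* if some form-valued polynomial $\psi$ of degree at most $D$ satisfies $\psi(t_i)=Z(t_i)^{s-1}\phi_i$ for all $i$.

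Suppose that $Z_1,Z_2$ are special and coprime, with polynomials $\psi_1,\psi_2$. Then $\psi_1Z_2^{s-1}$ and $\psi_2Z_1^{s-1}$ agree at $w>2D$ points, so they are equal. Thus $Z_1^{s-1}$, which has degree $D$, divides $\psi_1$. So $\psi_1=Z_1^{s-1}\phi$ for a fixed form $\phi$, and all $\phi_i$ equal $\phi$, a contradiction.

Therefore, if a special polynomial exists, every special polynomial shares a root with it. It follows that $Z$ is special with probability at most $J^2/(q-Q^2)\le2J^2/q$.

Now fix the test and the $\gamma_j$, and suppose $Z$ is not special. By linear algebra, there is $\beta\in\mathbb F^w$ that is orthogonal to the evaluation vectors of all polynomials of degree at most $D$ and satisfies

$$
\omega:=\sum_i\beta_iZ(t_i)^{s-1}\phi_i\ne0.
$$

Choose $y$ with $\omega(\cdot,y)\ne0$. If the forms fit the curve, then $\sum_i\beta_i\phi_i(L(t_i)+Z(t_i)W,y)=0$. As a polynomial in $W$, this expression has top homogeneous part $\omega(W,y)$, which is non-zero of degree $s-1$. So it vanishes with probability at most $s/q$. ∎

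Let $|T|\le\Gamma r_0$, and put $G(Y)=\mathbf 1[p(Y)\in T]$ and $\mu=8\Gamma/Q^2$. Then $G$ is invariant, and $\mathbb E\,G\le\Gamma r_0\pi+2/q\le\mu/2$. We claim that

$$
\mathbb E\prod_{i=1}^wG(U_i,y(t_i))\le3\mu^w. \tag{7}
$$

*Step 1: a good event.* Take $\mathcal L$ from Theorem 2. Call $U$ *good* if:

* the conclusion of Theorem 2 holds at $U$;
* $\widehat G_U(0)\le\mu$; and
* the 1-forms $f(U,\cdot)$, for $f\in\mathcal L$, are distinct.

By Theorem 2, by Lemma B.1 with Chebyshev's inequality, and by (6), a random $U$ fails to be good with probability at most

$$
s\tau+\frac4{q\mu^2}+\frac{s|\mathcal L|^2}q\le(s+2)\tau.
$$

Since $G$ is an indicator function, a good $U$ satisfies

$$
|\widehat G_U(b)|\le\mu\ \text{ for all }b,\qquad\sum_{f\in\mathcal L}\widehat G_U(f(U,\cdot))^2\le\mu. \tag{8}
$$

The second bound follows from Parseval's identity.

Let $\lambda_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}$. Let $\mathcal A$ be the event that all $U_i$ are good and that, for all $f_1,\dots,f_w\in\mathcal L$, the forms $f_i/\lambda_i$ fit the curve only if they are all equal. This event depends only on choices 1 and 2. By Lemma C.1,

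$$
\Pr[\text{not }\mathcal A]\le w(s+2)\tau+\tau^{-3w}(s+2J^2)/q\le(w(s+2)+1)\tau. \tag{9}
$$

*Step 2: Fourier expansion.* Fix choices 1 and 2, and expand $G(U_i,y)=\sum_b\widehat G_{U_i}(b)\chi(b(y))$. After averaging over $(a,\alpha)$, a term indexed by $(b_1,\dots,b_w)$ survives exactly when the linear function $(a,\alpha)\mapsto\sum_ib_i(y(t_i))$ is zero.

For a polynomial $\psi$ of degree less than $w$, the sum $\sum_i\lambda_i\psi(t_i)$ is its coefficient of $t^{w-1}$. Also $w=(D+1)+(D+2)$. By a dimension count, $\sum_ib_i(a(t_i))$ therefore vanishes for all $a$ exactly when $b_i=\lambda_ig(t_i)$ for a 1-form-valued polynomial $g$ of degree at most $D$.

For such $g$, Lagrange interpolation gives

$$
\sum_i\frac{\lambda_ig(t_i)}{\gamma_j-t_i}=\frac{g(\gamma_j)}{\prod_i(\gamma_j-t_i)}.
$$

So the coefficient of $\alpha_j$ vanishes exactly when $g(\gamma_j)(y_j)=0$. Let $\mathcal G$ be the set of such $g$ satisfying all $J$ of these conditions. Then

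$$
\mathbb E_{a,\alpha}\prod_iG(U_i,y(t_i))=\sum_{g\in\mathcal G}\prod_i\widehat G_{U_i}(\lambda_ig(t_i)). \tag{10}
$$

Assume that $\mathcal A$ holds. By (8), the term $g=0$ is at most $\mu^w$.

*Step 3: terms with a small factor.* Consider the terms whose $i$-th factor is less than $\tau$ in absolute value. Split the other $2D+2$ indices into two sets of size $D+1$. The values of $g$ on either set determine $g$. So, by Parseval's identity, the product of the factors over either set has sum of squares at most 1 as $g$ varies.

By Cauchy–Schwarz, these terms have total absolute value at most $\tau$. Summing over $i$ gives $w\tau$.

*Step 4: the remaining terms.* Suppose $g\ne0$ and all factors are at least $\tau$ in absolute value. Since the $U_i$ are good, $\lambda_ig(t_i)=f_i(U_i,\cdot)$ for some $f_i\in\mathcal L$. The forms $f_i/\lambda_i$ fit the curve, so they all equal one form $\phi$.

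The polynomials $g(t)$ and $\phi(U(t),\cdot)$ have degree at most $D$ and agree at $w$ points, so they are equal. Thus $\phi\ne0$, and $\phi(Y_j)=g(\gamma_j)(y_j)=0$ for all $j$.

In particular, $f_1$ and $f_2$ are non-zero, both pass the test, and each determines $g$. Apply the arithmetic–geometric mean inequality to the first two factors and (8) to the others. The remaining terms sum to at most

$$
\frac{\mu^{w-2}}2\sum_{i=1}^2\ \sum_{f\in\mathcal L\setminus\{0\}}\mathbf 1[f\text{ passes}]\ \mathbf 1[U_i\text{ is good}]\ \widehat G_{U_i}(f(U_i,\cdot))^2.
$$

This expression is non-negative, so we may average it over all of choices 1 and 2. Each $U_i$ is independent of the test. By Proposition 2.1 and (8), the average is at most $\mu^{w-1}s^2/Q^2\le\mu^w$.

*Step 5: conclusion.* Outside $\mathcal A$, bound the left side of (10) by 1. Together with (9), this gives

$$
\mathbb E\prod_iG(U_i,y(t_i))\le2\mu^w+(w(s+3)+1)\tau.
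$$

Since $\mu^w=(8\Gamma)^w\tau$, claim (7) follows.

Finally, take a union bound over the at most $\Gamma^w$ choices of $t_1,\dots,t_w$. The fraction of tuples with at least $w$ entries in $T$ is at most

$$
3(8\Gamma^2)^wQ^{-2w}\le\frac{Q^{1-2w}}{2\Gamma},
$$

because $Q=\Gamma^{3w}$ and $\Gamma\ge64$. So there are at most $k_0/\Gamma$ such tuples. ∎

### D. Proof of Theorem 1

We use the construction of Section 2.5. It has $k/r=\kappa$ and $H\le r\le k\le d\le H^{O(\log^9n)}$.

The sign vectors can be chosen one at a time. By Hoeffding's inequality, the expected number of earlier vectors with which a random sign vector violates (3) is at most $2de^{-H/2}$. This is less than 1, because $\log d=O(\log^{10}H)$. Fix the coordinates successively without increasing this conditional expectation, which is a sum of binomial tail probabilities. This takes time polynomial in $d$.

The matrix $\boldsymbol A$ is positive semidefinite, has unit diagonal, and has rational entries with denominator $hB\le d$.

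**Yes case.** Take $k_0$ tuples contained in a set $T$ with $|T|\le r_0$, and take all $k=Ck_0$ of their variables. By (4), the corresponding vectors lie in $\mathbb R^{I\times T}\otimes\mathbb R^B$, which has dimension at most $hr_0B=r$. Their Gram matrix has trace $k$ and rank at most $r$. So this support has value $k$, which is optimal by Proposition 1.1.

**No case.** Let $|S|\le Hk$. Define the *load* of $p\in\mathcal P$ as the number of pairs $(i,t)\in S\times I$ with $p_i(t)=p$. Let $T$ be the set of elements whose load exceeds

$$
\ell:=\frac{Hkh}{\Gamma r_0}=\frac{H\kappa h^2}{\Gamma}B\le H^{-9}B.
$$

The total load is at most $Hkh$, so $|T|\le\Gamma r_0$.

Split each $\boldsymbol z_i$, for $i\in S$, into the terms with $p_i(t)\in T$ and the other terms. The two kinds of terms lie in orthogonal subspaces. Thus $\boldsymbol A_{S,S}=\boldsymbol A'+\boldsymbol A''$, where $\boldsymbol A'$ and $\boldsymbol A''$ are the respective Gram matrices.

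By Theorem 3, at most $Ck_0/\Gamma=k/\Gamma$ variables have $w$ or more entries in $T$. Every other variable contributes at most $w/h$ to the trace of $\boldsymbol A'$. Since $w\le H$,

$$
\mathrm{Tr}(\boldsymbol A')\le\frac k\Gamma+\frac{Hkw}h\le2kH^{-3}.
$$

Let $\boldsymbol E$ be the off-diagonal part of $\boldsymbol A''$. For $i,j\in S$, let $c_{ij}\le h$ count the $t$ with $p_i(t)=p_j(t)\notin T$. By (3),

$$
[\boldsymbol E]_{ij}^2\le\frac{c_{ij}^2}{h^2}\cdot\frac HB\le\frac{c_{ij}}h\cdot\frac HB.
$$

Elements outside $T$ have load at most $\ell$, so $\sum_{j\in S}c_{ij}\le h\ell$ for each $i$. Therefore $\|\boldsymbol E\|_F^2\le|S|H\ell/B\le|S|H^{-8}$, and

$$
\|\boldsymbol E\|_*\le\sqrt{|S|}\,\|\boldsymbol E\|_F\le|S|H^{-4}\le kH^{-3}.
$$

Since $\boldsymbol A$ has unit diagonal, $\boldsymbol A_{S,S}-\boldsymbol I=\boldsymbol A'-\mathrm{Diag}(\boldsymbol A')+\boldsymbol E$, where $\mathrm{Diag}$ denotes the diagonal part. Using $k\le Hr$,

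$$
\|\boldsymbol A_{S,S}-\boldsymbol I\|_*\le2\,\mathrm{Tr}(\boldsymbol A')+\|\boldsymbol E\|_*\le5kH^{-3}\le r/H.
$$

In particular, any $r'$ eigenvalues of $\boldsymbol A_{S,S}$ sum to at most $r'+r/H$. ∎

### E. Proof of Corollary 2.1

Choose an integer $c\geq1$ with $c>(c+9)(1-\varepsilon)$, and apply Theorem 1 with $\log H=(\log n)^c$. Use the given ratio $\kappa$ for the first class and the ratio $H$ for the second. Then $\log d=O((\log n)^{c+9})$, so $H\ge2\Lambda(d)$ for large $n$.

In the Yes case the optimum is $k$. In the No case every support of size at most $\Lambda(d)k$ has value at most $(1+1/H)r$. For the ratios $\rho$ in item 2, we have $\rho(1+1/H)r<k$ once $n$ is large. So an algorithm violating any of the three items would decide QUAD in quasi-polynomial time, giving $\mathrm{NP}\subseteq\mathrm{QP}$.

For the last statement, take $\log H=\lceil n^\delta\rceil$ for any rational $\delta>0$. Then $\log d=O(\log H\cdot\log^9n)$, and $\log\log d\ge\delta\log n$ because $d\ge H$. Hence $\log d/(\log\log d)^{10}=o(\log H)$, and again $H\ge2\Lambda(d)$ for large $n$. A violating algorithm would decide QUAD in time $2^{n^{O(\delta)}}$ for every such $\delta$, giving $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

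## References

Arora, S. and Barak, B. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

Berthet, Q. and Rigollet, P. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.

Bhattiprolu, V. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

Chan, S. O., Papailiopoulos, D., and Rubinstein, A. On the approximability of sparse PCA. *COLT*, 2016. arXiv:1507.05950.

Dey, S. S., Molinaro, M., and Wang, G. Solving sparse principal component analysis with global support. *Mathematical Programming*, 2023. arXiv:2010.11152.

Fox, J. and Sudakov, B. Dependent random choice. *Random Structures & Algorithms*, 2011.

Hair, I. M. and Sahai, A. Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451, 2026.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

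Khot, S. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 2006.

Khot, S., Minzer, D., and Safra, M. Pseudorandom sets in Grassmann graph have near-perfect expansion. *FOCS*, 2018.

Li, Y. and Xie, W. Beyond symmetry: Best submatrix selection for the sparse truncated SVD. arXiv:2105.03179, 2021.

Magdon-Ismail, M. NP-hardness and inapproximability of sparse PCA. *Information Processing Letters*, 2017. arXiv:1502.05675.

Raz, R. and Safra, S. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 2013. arXiv:1211.0373.

Wang, G. and Dey, S. Upper bounds for model-free row-sparse principal component analysis. *ICML*, PMLR 119, 2020.
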